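# A two-thirds law for near Bayes-optimal reinforcement learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A near Bayes-optimal agent acts within $\epsilon$ of the Bayes-optimal policy on all but a bounded number of steps. Asmuth and Littman bounded this number by a polynomial, assuming that tree search is efficient and that the posterior concentrates. To our knowledge, the best published bounds grow as $\epsilon^{-2}$. We give a polynomial-time agent that needs neither assumption and works with every prior. Up to logarithms and a polynomial in the size of the problem, it errs on at most $\epsilon^{-2/3}\max\{p,\epsilon\}^{-1/3}$ steps, where $p$ is the unknown probability with which the states of the true environment can be reached from one another. The rate is therefore $\epsilon^{-2/3}$ in communicating environments, and never worse than $\epsilon^{-1}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, these exponents are optimal over the whole range of $p$.

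## 1 Introduction

A reinforcement-learning (RL) agent must divide its time between earning reward and finding out where reward lies. PAC-MDP theory counts the steps on which the agent is more than $\epsilon$ worse than one that knows the environment. This count cannot grow more slowly than $\epsilon^{-2}$, the number of samples needed to notice a difference of size $\epsilon$.

A prior over environments supplies another benchmark, the *Bayes-optimal* policy. This policy has the same information as the agent, so the only obstacle to matching it is computation. Asmuth and Littman (2011) argued that their tree-search algorithm, **BFS3**, nearly matches it on all but polynomially many steps. Their theorem has two conditions. The planner must be accurate on the true environment within its budget, and a fixed number of examples must make the posterior of a state-action pair accurate.

We remove both conditions and determine how the number of mistakes of an efficient agent must scale with $\epsilon$. The idea is as follows. After $n$ samples of each state-action pair, the agent has plans within about $n^{-1/2}$ of optimal. It then asks, by simulation, whether a little more data would improve those plans by about $\epsilon$. If not, we prove that the plans are already nearly Bayes-optimal. If so, it collects the data, which can happen only about $n^{-1/2}/\epsilon$ times. The total cost $n+n^{-1/2}/\epsilon$ is smallest at $n\approx\epsilon^{-2/3}$.

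We will extend this argument to states that are rarely reachable, and show that no efficient agent has a better exponent.

## 2 Background

We write $S$ and $A$ for the finite state and action sets and for their sizes. As in the theorem of Asmuth and Littman, the rewards $r(s,a)\in[0,1]$ and the discount $\gamma$ are known. An MDP $M$ is given by its transition function $T_M$, and terminal states are absorbing. The true MDP is drawn from an arbitrary prior $\phi$, and all probabilities include this draw.

A *history* $h$ is a list of transitions. The posterior $\phi|h$ depends only on their counts, so the list need not be a single trajectory. We use the same *oracle* as **BFS3**: given $h$ and a pair $x=(s,a)$, it draws $M\sim\phi|h$ and returns one sample of $T_M(x)$. By appending each answer to the history, the agent can simulate any interaction with a single $M\sim\phi|h$.

Fix $\epsilon,\delta\in(0,1)$. The *horizon* is any integer $H$ with
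$$H\ge 1/(1-\gamma),\qquad H^2\gamma^H\le\epsilon/8. \tag{1}$$
All values lie in $[0,H]$, and the smallest such $H$ is $1/(1-\gamma)$ times a logarithm. An agent is *efficient* if its work at step $t$, including oracle calls, is polynomial in the input length, $S$, $A$, $H$, $1/\epsilon$, $\log(1/\delta)$ and $\log(t+2)$. The notation $\tilde O$ hides polylogarithmic factors in the problem parameters, $1/\epsilon$ and $1/\delta$.

Let $V^*(s,h)$ and $Q^*(s,h,a)$ be the optimal values of the belief-MDP. Let $h_t$ be the entire real history at step $t$. Let $\mathcal F_t$ contain everything the agent has seen or computed up to its choice of $a_t$. Given $\mathcal F_t$, the law of $M$ is $\phi|h_t$. Step $t$ is

- an *action mistake* if $Q^*(s_t,h_t,a_t)<V^*(s_t,h_t)-\epsilon$;
- a *policy mistake* if $E[\sum_{i\ge0}\gamma^i r(s_{t+i},a_{t+i})\mid\mathcal F_t]<V^*(s_t,h_t)-\epsilon$.

Asmuth and Littman define near Bayes-optimality by the first notion. The second follows Kolter and Ng (2009). Every action mistake is a policy mistake. We count mistakes over an infinite lifetime, with no resets.

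Let $\rho_M(s,y)$ be the largest probability, over all policies started at $s_0=s$, that $y\in\{s_0,\dots,s_{H-1}\}$. The *reachability* of $M$ is
$$p(M)=\min_{s,y}\rho_M(s,y).$$
It may be zero. It is positive if $M$ is communicating and $H\ge S$. The *diameter* of $M$ is the largest optimal expected travel time between two states. If it is at most $D$ and $H>2D$, then $p(M)\ge1/2$.

## 3 Related Work

**BFS3** (Asmuth & Littman, 2011) runs Forward Search Sparse Sampling in the belief-MDP. Its cost per step has no explicit dependence on $S$, but the number of rollouts it needs can be exponential. Our agent's cost depends on $S$ and is always polynomial.

**BEB** (Kolter & Ng, 2009) and **BOLT** (Araya-López et al., 2012) are optimistic algorithms analyzed for independent Dirichlet priors. The bound for **BOLT** is $\tilde O(SAH^2/(\epsilon^2(1-\gamma)^2))$. Variance-based bonuses (Sorg et al., 2010) and **BOSS** (Asmuth et al., 2009) accept other priors, with bounds that depend on posterior concentration. **Bayes-CPACE** (Lee et al., 2018) relies on covering the belief space.

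**EUBRL** (Ma & Lee, 2026) has the PAC-MDP bound $\tilde O(SA/(\epsilon^2(1-\gamma)^3)+S^2A/(\epsilon(1-\gamma)^2))$ for a class of priors. Its first term is unavoidable under the PAC-MDP benchmark (Lattimore & Hutter, 2012).

**Point-based backups** (Pineau et al., 2003) were applied to Bayesian RL in **BEETLE** (Poupart et al., 2006). We use the Monte-Carlo form on policy graphs due to Bai et al. (2010).

**The expected value of sample information** (Raiffa & Schlaifer, 1961) drives our exploration, as it does the knowledge gradient (Frazier et al., 2008). The explicit choice between exploring and exploiting follows Kearns and Singh (2002). Our analysis replays policies on stored samples (Kearns et al., 1999) and uses a performance-difference identity (Kakade & Langford, 2002). Our contribution is to show that a small value of information certifies near Bayes-optimality, and that this certificate gives the optimal rate.

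We use three published polynomial-time procedures. Each succeeds with probability $1-\beta$, and in these statements $\tilde O$ also hides logarithms of $1/\beta$ and of the stated parameters.

**Fact A** (Jin et al., 2020, Theorem 3.3). From $\tilde O(S^3AH^5/\lambda)$ episodes of length $H$ with a fixed start state, one can compute a mixture of policies $\mu$ with the following property. Whenever $i<H$ and $\max_\pi P^\pi(s_i=y)\ge\lambda$, every action $a$ satisfies
$$\max_\pi P^\pi(s_i=y)\le 2SAH\cdot P^\mu(s_i=y,\ a_i=a).$$

**Fact B** (Tarbouriech et al., 2021, Theorem 1). In an unknown MDP of diameter at most $D$, one can sample every pair $n$ times in $\tilde O(nSAD+D^{3/2}S^2A)$ steps.

**Fact C** (Li et al., 2020, Theorem 1). For $\xi\le1$, from $\tilde O((1-\gamma)^{-3}\xi^{-2})$ independent samples of each pair, one can compute a stationary policy that is $\xi$-optimal at every state.

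## 4 Preposterior planning

Our algorithm, **PREP**, keeps a library of plans and pays for real data only when simulation predicts that the data will improve the library.

**Libraries.** A *plan* either follows a stationary policy forever, or names one action together with a plan for each next state. A *library* $\Lambda$ assigns a plan $\Lambda_y$ to each state $y$. Let $\alpha_M(y)$ be the value of $\Lambda_y$ from $y$ in $M$, and let $V_M^*$ be the optimal value function of $M$. The *loss* of the library is
$$L_M(\Lambda)=\sum_y\big(V_M^*(y)-\alpha_M(y)\big)\in[0,SH].$$
A *backup* at $x=(y,a)$ replaces $\Lambda_y$ by the plan that takes $a$ and then follows the old library's plan for the next state. All other plans are unchanged. The loss therefore falls by exactly
$$G_M(x)=r(x)+\gamma E_{y'\sim T_M(x)}[\alpha_M(y')]-\alpha_M(y)\in[-H,H].$$
We also allow an empty backup, for which $G_M=0$. A backup adds one node to the graph that stores the plans.

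**Experiments.** An *experiment* collects a list $Z$ of transitions from $M$. Its *worth*, at history $h$ and library $\Lambda$, is
$$g=E\Big[\max_x E[G_M(x)\mid Z]\Big]\ge0,\qquad M\sim\phi|h.$$
The inner expectation is a difference of two plan values under $\phi|(h\cup Z)$, so oracle rollouts estimate it. The outer expectation is estimated by simulating $Z$. For a tolerance $\tau$, Hoeffding's inequality thus gives two subroutines. Their running times are polynomial in $1/\tau$, in the sizes of $Z$ and $\Lambda$, and in the parameters allowed to an efficient agent.

- **Test**, called at step $t$, estimates the worths of a list of experiments. It is *accurate* if every error is at most $\tau$. Conditionally on the past, it is inaccurate with probability at most $\epsilon\delta/(8H^2(t+1)^2)$.
- **Choose**$(h\cup Z)$ returns a backup whose posterior mean gain is, in expectation, within $\tau$ of the maximum.

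**Rounds.** Each experiment has an integer *price* $k\ge1$, and is ordered only if its estimated worth is at least $3\tau k$. When its data $Z$ arrive, the library is backed up at **Choose**$(h\cup Z)$, where $h$ is the history at the time of the order. A library has at most one experiment outstanding.

A *round* starts with every plan equal to a base policy $\pi_0$. It ends when the prices of its completed experiments sum to at least
$$\Gamma=\lceil4S\xi/\tau\rceil,$$
where $\xi$ is the accuracy of $\pi_0$. The library is then reset and a new round starts.

**Surveys.** An *excursion from $s$* is a block of $H$ real steps that starts at $s$. Put $C=18SAH^2$. A *survey* from $s$ at level $\lambda$ returns a mixture of policies $\mu$, a set $Y\subseteq S$ and weights $w:Y\to[\lambda/C,1]$. It is *correct for $M$* if:

1. For $y\in Y$ and every $a$, an excursion of $\mu$ contains $(y,a)$ with probability at least $w(y)$, and $\rho_M(s,y)\le Cw(y)$.
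2. For $y\notin Y$, $\rho_M(s,y)\le\lambda$.

Lemma 1 below constructs surveys.

**The agent.** Each state $s$ has its own preparation, library and rounds. The *preparation* of $s$ runs surveys at levels $\frac12,\frac14,\dots$ until $Y=S$ or $\lambda\le\epsilon/(8SH)$. From now on $(\lambda,\mu,Y,w)$ refers to the last of these. Put
$$\xi=H\min\{1,(\epsilon/\lambda)^{1/3}\}.$$
If $\lambda\le\epsilon$, the base policy $\pi_0$ is arbitrary. Otherwise $Y=S$, and the preparation runs $\lceil2Cn_0/\lambda\rceil$ more excursions of $\mu$, with $n_0=\tilde O(SH^4/\xi^2)$. It takes $\pi_0$ optimal for the empirical MDP formed from the first $n_0$ samples of each pair in these excursions. If there are too few samples, $\pi_0$ is arbitrary.

The remaining parameters are
$$\iota=\Big\lceil c_0\log\frac{2SAH}{\epsilon\delta}\Big\rceil,\qquad \eta=2SAe^{-\iota/4},\qquad \tau=\frac{\epsilon}{64\iota^3C^2SH^2},\qquad J=\Big\lceil\log_2\frac C\lambda\Big\rceil .$$
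Since $\lambda>\epsilon/(16SH)$, a large absolute constant $c_0$ ensures
$$\iota\ge\max\{6,J+1\},\qquad 3\iota H^2\eta\le\epsilon/4. \tag{2}$$
For $0\le j\le J$, *experiment $j$* consists of $k_j=2\iota CH2^j$ excursions of $\mu$ from $s$. Its price is $k_j$ and its worth is written $g_j$.

> **Algorithm 1: PREP**, at a state $s$ with no excursion in progress
>
> 1. If the preparation of $s$, or an experiment ordered at $s$, is unfinished, run its next excursion.
> 2. Otherwise, call **Test** on experiments $0,\dots,J$.
> 3. If some estimate satisfies $\hat g_j\ge3\tau k_j$, order experiment $j$ and run its first excursion.
> 4. If none does, take the first action of the plan $\Lambda_s$ in the library of $s$.

The agent never tries to return to $s$. Unfinished work waits until the agent happens to be there again. A library holds at most $\Gamma$ backups and histories are stored as counts, so **PREP** is efficient.

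## 5 Near Bayes-optimal behavior

We prove two upper bounds. The first covers all environments. The second uses a bound on the diameter to obtain a much smaller polynomial factor and to control policy mistakes.

### 5.1 Arbitrary environments

#### 5.1.1 Theorem statement

**Theorem 1.** *For every prior $\phi$, with probability at least $1-\delta$, the number of action mistakes of **PREP** is*
$$\tilde O\!\left(\frac{S^5A^2H^8}{\epsilon^{2/3}\,\max\{p(M),\epsilon\}^{1/3}}\right),$$
*where $M$ is the true MDP. The agent is efficient and is not told $p(M)$.*

#### 5.1.2 Proof

We show in turn that surveys are cheap, that few experiments are ordered, and that Line 4 makes no mistakes.

We regard the randomness of the successive excursions from each state, and of each call to **Choose**, as drawn in advance. The outcome of a preparation or an ordered experiment is then defined even if the agent never returns to finish it. Given $M$, the data of an experiment are independent of everything known when it is ordered.

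**Lemma 1 (surveys).** *In any $M$, a survey at level $\lambda$ can be run with $\tilde O(S^3AH^6/\lambda)$ excursions so that it is correct with probability at least $1-\beta$. The dependence on $1/\beta$ is polylogarithmic.*

*Proof.* Apply Fact A with threshold $\lambda/(9H)$. Let $q(y,a)$ be the probability that an excursion of $\mu$ contains $(y,a)$. Summing over $i<H$ gives, for every $a$,
$$\rho_M(s,y)\le Cq(y,a)/9+\lambda/9.$$
Run $O((C/\lambda)\log(2SA/\beta))$ more excursions of $\mu$. By Chernoff bounds, with probability $1-\beta/2$ all empirical frequencies satisfy $q/2-\lambda/C\le\hat q\le2q+\lambda/C$. Define
$$w(y)=\tfrac12\min_a\big(\hat q(y,a)-\lambda/C\big),\qquad Y=\{y:w(y)\ge\lambda/C\}.$$
Then $w(y)\le q(y,a)$ for all $a$. For the minimizing action, $q(y,a)\le4w(y)+4\lambda/C$. Hence
$$\rho_M(s,y)\le\tfrac49Cw(y)+\tfrac59\lambda\le\max\{Cw(y),\lambda\}.\qquad\blacksquare$$

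Call an experiment of price $k$, ordered at history $h$, *justified* if its true worth is at least $2\tau k$ and $E_{M\sim\phi|h}[L_M(\pi_0)]\le2S\xi$.

**Lemma 2 (few experiments).** *For a given library, the probability that its first $n$ rounds all end and contain only justified experiments is at most $2^{-n}$.*

*Proof.* Fix a round, and condition on the agent's information when it orders the round's first experiment. Let the $i$th experiment have price $k^{(i)}$ and turn the library $\Lambda^i$ into $\Lambda^{i+1}$. Let $I_i$ indicate that experiments $1,\dots,i$ of this round are ordered and justified. The value of $I_i$ is determined when experiment $i$ is ordered.

On $I_i=1$, the conditional expected gain of the resulting backup is at least $2\tau k^{(i)}-\tau\ge\tau k^{(i)}$. Since $I_{i+1}\le I_i$ and losses are nonnegative,
$$E[I_{i+1}L_M(\Lambda^{i+1})]\le E[I_iL_M(\Lambda^{i+1})]\le E[I_iL_M(\Lambda^i)]-\tau E[I_ik^{(i)}].$$
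Summing gives $E[\sum_iI_ik^{(i)}]\le2S\xi/\tau\le\Gamma/2$. If the round ends with all its experiments justified, then $\sum_iI_ik^{(i)}\ge\Gamma$. By Markov's inequality this has conditional probability at most $1/2$. Multiply over the rounds. ∎

**Lemma 3 (telescoping).** *Draw $M\sim\phi|h$ and run the Bayes-optimal policy from $s_0=s$. Write $x_i=(s_i,a_i)$. For every library and every stopping time $n\le H$,*
$$V^*(s,h)-E[\alpha_M(s)]\le\sum_{i<H}\gamma^iE\big[G_M(x_i)\mathbf 1\{i<n\}\big]+H\,P(n<H)+\frac{\epsilon}{8H}.$$

*Proof.* Given $M$ and the trajectory up to $x_i$, the mean of $r(x_i)+\gamma\alpha_M(s_{i+1})-\alpha_M(s_i)$ is $G_M(x_i)$. The sum on the right therefore equals
$$E\Big[\sum_{i<n}\gamma^ir(x_i)+\gamma^n\alpha_M(s_n)-\alpha_M(s)\Big].$$
We have $\alpha_M\ge0$. The rewards from time $n$ onward contribute at most $HE[\gamma^n]\le HP(n<H)+H\gamma^H$ to $V^*(s,h)$. Apply (1). ∎

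The next lemma is the main step. Experiment $j$ may have worth proportional to $2^j$ and still not be ordered. This is harmless because the trajectories that we charge to it have probability proportional to $2^{-j}$.

**Lemma 4 (certificate).** *Fix the output of the preparation of $s$, a library and a history $h$. Suppose that the last survey is correct for $M\sim\phi|h$ with probability at least $1-\eta$, and that $g_j\le4\tau k_j$ for all $j\le J$. Then $V^*(s,h)-E[\alpha_M(s)]\le\epsilon$.*

*Proof.* Give $y\in Y$ the *rank* $\lceil\log_2(1/w(y))\rceil\in\{0,\dots,J\}$, and give all other states rank $\infty$. The rank of a trajectory is the largest rank of its states. Let $\sigma$ be a deterministic Bayes-optimal policy. We claim that, under $\sigma$, for $i<H$ and $j\le J$,
$$E\big[G_M(x_i)\mathbf 1\{\operatorname{rank}(s_0,\dots,s_i)=j\}\big]\le2\iota CS2^{-j}g_j+2H\eta. \tag{3}$$

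*The coupling.* Given $M$, attach to each pair $x$ an infinite stack of independent samples of $T_M(x)$. Generate the data $Z$ of experiment $j$ by reading from the tops of the stacks.

Now restore the stacks and use them to generate $2^j$ runs of $\sigma$, one after another. Each run starts afresh from $(s,h)$ and reads entries that the earlier runs have not read. It stops on choosing $x_i$, or on meeting a state of rank above $j$. Given $M$, these runs are independent of one another.

Let $W(x)$ be the fraction of the runs that have rank exactly $j$ and end with $x_i=x$. The left side of (3) equals $E[\sum_xW(x)G_M(x)]$.

Let $\mathcal E$ be the event that the runs read only entries that $Z$ read, and that $\sum_xW(x)\le2\iota CS2^{-j}$. One can replay the runs on $Z$ and see whether its entries suffice. So $\mathbf 1_{\mathcal E}W$ is a nonnegative function of $Z$. Conditioning on $Z$, and using $\sum_xW(x)\le1$ off $\mathcal E$,
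$$\begin{aligned}E\Big[\sum_xW(x)G_M(x)\Big]&\le E\Big[\mathbf 1_{\mathcal E}\sum_xW(x)\,E[G_M(x)\mid Z]\Big]+HP(\mathcal E^c)\\&\le2\iota CS2^{-j}g_j+HP(\mathcal E^c).\end{aligned}$$

*The event $\mathcal E$ is likely.* Fix an $M$ for which the survey is correct. For a state $y$ of rank at most $j$, put $v_y=C2^jw(y)\ge1$.

The number of runs that visit $y$ is binomial with mean at most $v_y$. Since $\iota\ge6$, it exceeds $\iota v_y$ with probability at most $2^{-\iota}$. Otherwise the runs read at most $\iota Hv_y$ entries from each stack $(y,a)$.

The number of excursions in $Z$ that contain $(y,a)$ is binomial with mean at least $k_jw(y)=2\iota Hv_y$. It falls below $\iota Hv_y$ with probability at most $e^{-\iota/4}$.

If none of these deviations occurs, the entries of $Z$ suffice. Moreover, every run counted by $W$ visits a state of rank exactly $j$, and such a state has $v_y<2C$. At most $2\iota CS$ runs are therefore counted, and $\mathcal E$ holds. Adding the probability of an incorrect survey,
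$$P(\mathcal E^c)\le\eta+S2^{-\iota}+SAe^{-\iota/4}\le2\eta.$$
This proves (3).

*Summation.* Apply Lemma 3 with $n$ the first time outside $Y$, capped at $H$. Either $Y=S$ or $\lambda\le\epsilon/(8SH)$, so $P(n<H)\le\eta+\epsilon/(8H)$. The event $i<n$ says that $(s_0,\dots,s_i)$ has finite rank. By hypothesis, the right side of (3) is at most $16\iota^2C^2SH\tau+2H\eta$. Using (2) and the definition of $\tau$,
$$V^*(s,h)-E[\alpha_M(s)]\le H\iota\big(16\iota^2C^2SH\tau+2H\eta\big)+H\eta+\frac\epsilon8+\frac\epsilon8\le\frac{3\epsilon}4.\qquad\blacksquare$$

*Proof of Theorem 1.* Call the preparation of $s$ *good* if all its surveys are correct and $\pi_0$ is $\xi$-optimal in $M$ at every state.

When $\lambda\le\epsilon$ we have $\xi=H$, and the condition on $\pi_0$ is automatic. Otherwise a correct survey and a Chernoff bound give $n_0$ samples of every pair with high probability. The usual $\ell_1$ deviation bound then puts each empirical row within $\xi/H^2$ of the truth. By the simulation lemma, every policy's value is estimated to within $\xi/2$, so $\pi_0$ is $\xi$-optimal. We set the logarithmic factors so that each preparation is bad with probability at most $\eta\delta/(4S)$.

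Each of the following statements fails with probability at most $\delta/4$.

- (a) Every preparation is good.
- (b) For all $s$ and $t$, the preparation of $s$ is bad with conditional probability at most $\eta$ given $\mathcal F_t$. This is Doob's maximal inequality.
- (c) Every call to **Test** is accurate.
- (d) At no state do the first $n=\lceil\log_2(4S/\delta)\rceil$ rounds all end with only justified experiments. This is Lemma 2.

Assume all four. Once $s$ is prepared, (b) says that its survey is correct with posterior probability at least $1-\eta$. It also bounds the posterior mean of $L_M(\pi_0)$ by $S\xi+SH\eta\le2S\xi$.

At Line 4, (c) gives $g_j\le4\tau k_j$ for all $j$. The first action $a$ of $\Lambda_s$ satisfies $Q^*(s,h_t,a)\ge E[\alpha_M(s)\mid\mathcal F_t]$. By Lemma 4 it is not a mistake. All mistakes therefore occur during excursions.

By (b) and (c), every ordered experiment is justified. By (d), each state then spends at most $n(\Gamma+k_J)$ excursions on experiments.

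It remains to count. Write $p=p(M)$ and $N=\epsilon^{-2/3}\max\{p,\epsilon\}^{-1/3}$. A correct survey at a level below $p$ has $Y=S$, so $\lambda\ge p/2$. Together with $\lambda>\epsilon/(16SH)$, this gives
$$\frac1\lambda\le16SHN,\qquad\frac\xi\epsilon=\frac{H}{\epsilon^{2/3}\max\{\lambda,\epsilon\}^{1/3}}\le2HN.$$
The surveys from $s$ thus use $\tilde O(S^4AH^7N)$ excursions, and learning $\pi_0$ uses $\tilde O(S^2AH^4N)$. Also $\Gamma=\tilde O(S^4A^2H^7N)$ and $k_J=\tilde O(S^3A^2H^6N)$. Multiply by $S$ states and $H$ steps per excursion. ∎

### 5.2 Environments of bounded diameter

#### 5.2.1 Theorem statement

**Theorem 2.** *There is an agent that takes an integer $D$ as input, is efficient up to a polynomial factor in $D$, and satisfies the following for every prior. With probability at least $1-\delta$, if the true MDP has diameter at most $D$, then the number of policy mistakes is*
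$$\tilde O\!\left(\frac{DS^{5/3}AH^3}{\epsilon^{2/3}}+D^3S^2A\right).$$

Ignoring logarithms, the first term is below the PAC-MDP rate $SAH^3/\epsilon^2$ once $\epsilon<D^{-3/4}S^{-1/2}$.

#### 5.2.2 Proof

The agent is **PREP** with a single library and a single kind of experiment. Put $\xi=(\epsilon/S)^{1/3}$ and $\tau=\epsilon/(32H^2)$.

*Preparation.* Use Fact B to collect $n_0=\tilde O(H^3/\xi^2+D^2S)$ samples of each pair. This takes a number of steps within the claimed bound. Given $M$, the first $n_0$ samples of each pair can be regarded as drawn independently in advance.

Fact C gives a policy $\pi_0$ that fails to be $\xi$-optimal with probability at most $\delta\xi/(4H)$. By Doob's inequality, with probability $1-\delta/4$ the posterior probability of this failure never exceeds $\xi/H$. The posterior mean of $L_M(\pi_0)$ then never exceeds $2S\xi$.

With probability $1-\delta/8$, Fact B succeeds and every empirical row is within $1/(8D)$ of the truth in $\ell_1$. Probabilities of events over $2D$ steps are then estimated to within $1/8$. To travel to $y$, the agent repeatedly runs the policy that maximizes the empirical probability of reaching $y$ within $2D$ steps. The true optimum is at least $1/2$, so each attempt succeeds with probability at least $1/4$.

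*Tours.* The only experiment is a *tour*, of price 1. For each pair $(y,a)$, the agent does the following $H$ times: it travels to $y$, takes $a$ and records the result. The data $Z$ are the $SAH$ recorded transitions.

The first $H$ steps of the Bayes-optimal policy can always be replayed on $Z$. Under this coupling $x_i$ is a function of $Z$, so $E[G_M(x_i)]\le g$, the worth of a tour. Lemma 3 with $n=H$ shows that
$$g\le4\tau\quad\Longrightarrow\quad V^*(s,h)-E[\alpha_M(s)]\le4H\tau+\frac\epsilon{8H}=\frac{\epsilon}{4H}. \tag{4}$$

*Acting.* When no tour is outstanding, the agent calls **Test**. If $\hat g<3\tau$, the step *passes*: the agent adopts the plan $\Lambda_{s_t}$ and takes its first action. Otherwise it orders a tour. Before starting the tour, it continues for $H$ steps with the plan from the previous step, if that step passed.

*A step that passes an accurate test is not a policy mistake.* Let $t$ be such a step. Because of the delay, the agent follows some plan at each of the times $t,\dots,t+H-1$. Let $U_i$ be the posterior value, given $\mathcal F_{t+i}$, of the plan followed at time $t+i$. Let $U_i^-$ be the posterior value of the continuation of the previous step's plan. Then
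$$U_i=r(s_{t+i},a_{t+i})+\gamma E[U_{i+1}^-\mid\mathcal F_{t+i}].$$
Telescoping, the expected discounted reward over these $H$ steps, given $\mathcal F_t$, is
$$U_0+\sum_{i=1}^{H-1}\gamma^iE[U_i-U_i^-\mid\mathcal F_t]-\gamma^HE[U_H^-\mid\mathcal F_t].$$
No plan is worth more than $V^*$. So (4) gives $U_i\ge U_i^--\epsilon/(4H)$ unless the test at time $t+i$ is inaccurate. An inaccurate test has probability at most $\epsilon/(8H^2)$ and costs at most $H$. Also $U_0\ge V^*(s_t,h_t)-\epsilon/(4H)$. The displayed expression is therefore at least $V^*(s_t,h_t)-\epsilon/4-\epsilon/8-\epsilon/8$, and later rewards are nonnegative.

*Counting.* All tests are accurate with probability $1-\delta/4$, and on the events above all tours are justified. By Lemma 2, outside a further event of probability $\delta/4$, the number of tours is
$$O(\Gamma\log(4/\delta))=\tilde O\big(H^2(S/\epsilon)^{2/3}\big).$$
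Each tour involves $SAH$ trips and at most $H$ steps of delay. By a Chernoff bound, with probability $1-\delta/8$ any fixed number $n$ of initial trips takes $O(D(n+\log(8/\delta)))$ steps. This gives the stated total. ∎

## 6 Optimality of the exponents

An agent with unlimited computation makes no mistakes, so a lower bound must restrict computation. For $p(M)\ge\epsilon^\omega/2$ with $\omega\in[0,1]$, Theorem 1 gives the rate $\epsilon^{-(2+\omega)/3}$. We now show that this exponent cannot be lowered.

### 6.1 Theorem statement

**Theorem 3.** *Fix $\omega\in[0,1]$ and $c,\nu>0$. Suppose that an efficient agent, on every prior supported on MDPs with $p(M)\ge\epsilon^\omega/2$, makes at most*
$$(SAH)^c\,\epsilon^{-(2+\omega)/3+\nu}$$
*action mistakes with probability at least $3/4$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

When $\omega=0$ these MDPs have diameter at most $2H$. The exponent in Theorem 2 is therefore optimal as well.

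### 6.2 Proof

We build an MDP in which the agent is repeatedly asked whether a 3-CNF formula is satisfiable. Decreasing $\omega$ slightly and halving $\nu$ if necessary, we may take $\omega<1$ rational.

Let the formula have at most $m$ clauses and variables among $1,\dots,m-1$, with $m$ large. For a constant $K$ chosen below, take $\epsilon=\Theta(m^{-K})$ such that $\epsilon$ and $p=\epsilon^\omega/2$ are powers of two. Let $R$ be the largest power of two with
$$2^{18}m^3R^3\epsilon\le p, \tag{5}$$
so that $R\ge(p/\epsilon)^{1/3}/(128m)$. Put
$$\Delta=\frac1{32m},\qquad\ell=\frac{64m^2}{\Delta^2},\qquad\kappa=\frac1{2^9m^2},\qquad b=\frac\Delta R.$$
For large $K$ we have $R\ge1$ and $2b\ell\le\kappa$. We describe the MDP with undiscounted real *payoffs* first, and convert them to rewards afterwards.

**Coins.** The only unknowns are independent uniform signs $\theta_1,\dots,\theta_m$. A *toss* of coin $i$ is a transition to one of two states, heads or tails, where heads has probability $(1+b\theta_i)/2$. Let $u_i=E[\theta_i\mid h]$ and $z_i=Ru_i\in[-R,R]$.

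By Bayes' rule, a toss changes $z_i$ by $\pm\Delta(1-u_i^2)/(1\pm bu_i)$ with probability $(1\pm bu_i)/2$. This increment has mean zero and size at most $2\Delta$. Its variance is
$$\Delta^2\frac{(1-u_i^2)^2}{1-b^2u_i^2}\in\big[\Delta^2(1-2u_i^2),\ \Delta^2\big]. \tag{6}$$

**Approximate parabolas.** For $d>0$ define
$$F_d(z)=z^2-\operatorname{dist}(z,d\mathbb Z)^2,\qquad\tilde F_d(z)=z^2-\operatorname{dist}(z,d\mathbb Z+d/2)^2.$$
If $v=\operatorname{dist}(z,d\mathbb Z)$, the second distance is $d/2-v$, and $|v-d/4|=\operatorname{dist}(z,\frac d2\mathbb Z+\frac d4)$. It follows that
$$F_{d/2}=\max\{F_d,\tilde F_d\},\qquad\tilde F_{d/2}=\tfrac12(F_d+\tilde F_d)+d^2/16. \tag{7}$$
On $[-R,R]$ we have $F_{2R}=0$ and $\tilde F_{2R}(z)=2R|z|-R^2$. Doubling constructions of this kind are known from polyhedral approximation and neural networks (Ben-Tal & Nemirovski, 2001; Yarotsky, 2017; Hundrieser et al., 2026).

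Let $d_*$ be the largest power of two that is at most $1/(8m)$. For each coin $i$ and each power of two $d\in[d_*,2R]$, we build states whose optimal expected payoffs are $F_d(z_i)$ and $\tilde F_d(z_i)$.

- At $F_{2R}$ the payoff is zero.
- At $\tilde F_{2R}$ the agent calls heads or tails and tosses coin $i$. It receives $2R^2/b-R^2$ if right and $-2R^2/b-R^2$ if wrong. The better call has mean $2R|z_i|-R^2$.
- The other states implement (7). A maximum is a choice of action, and an average is a known fair transition.

The belief does not change before the final toss, so these states have the stated values.

**A pass.** At the start state the agent chooses *accept* or *decline*. With probability $p$ it enters the chosen branch, and otherwise it idles with payoff zero. Both branches begin with $\ell$ tosses, each of a coin of the agent's choice. They end differently.

- *Decline* pays $-1/(32m^2)$, draws a uniform coin $j$, and enters its state $F_{d_*}$.
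- *Accept* draws a uniform clause. The agent picks one of its literals, say on variable $i$, and a uniform coin $j$ is drawn. If $j\ne i$, the agent enters $F_{d_*}$ for coin $j$. If $j=i$, it enters $\tilde F_1$ for a positive literal and $F_1$ for a negative one.

The *target* of a positive literal is $\mathbb Z+\frac12$, and that of a negative literal is $\mathbb Z$. For *accept*, define the *penalty* as the average over clauses of the smallest squared distance from a literal's $z_i$ to its target. For *decline*, define it as $1/(32m)$. Since $0\le z^2-F_{d_*}(z)\le1/(256m^2)$, the optimal payoff after the $\ell$ tosses is
$$\frac1m\Big(\sum_jz_j^2-\text{penalty}-e\Big),\qquad0\le e\le\frac1{256m}. \tag{8}$$

Call a pass *calm* if $|u_i|\le\kappa$ for all $i$ at its start. Then $|u_i|\le2\kappa$ throughout the $\ell$ tosses. By (6), under any strategy these tosses raise $E[\sum_jz_j^2]$ by $\ell\Delta^2$, less an error between $0$ and $8\kappa^2\ell\Delta^2\le1/(256m)$.

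In a calm pass, $m$ times the optimal payoff of either branch is thus a common constant, minus its least expected penalty, minus an error in $[0,1/(128m)]$.

**If the formula is unsatisfiable,** round each $z_i$ to a nearest multiple of $\frac12$, and call variable $i$ true if the result is not an integer. Some clause is false under this assignment. Each of its literals is at distance at least $1/4$ from its target. The penalty of *accept* is therefore always at least $1/(16m)$.

**If the formula is satisfiable,** fix a satisfying assignment. For each variable in turn, toss its coin until $z_i$ is within $2\Delta$ of the target of its true literal. Spend any remaining tosses on coin $m$.

While coin $i$ is being steered, $z_i$ stays between two consecutive target points, and each toss has variance at least $\Delta^2/2$. By optional stopping, steering it takes at most $2/\Delta^2$ tosses in expectation. By Markov's inequality, $\ell$ tosses fail to suffice with probability at most $2m/(\ell\Delta^2)=1/(32m)$. The expected penalty is at most
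$$4\Delta^2+\frac14\cdot\frac1{32m}\le\frac1{64m}.$$

Compare both cases with the penalty $1/(32m)$ of *decline*. In a calm pass, *accept* is the better branch exactly when the formula is satisfiable, and the two optimal payoffs differ by at least $1/(128m^2)$.

**Rewards.** Pad all paths with deterministic steps, so that a pass has $L=O(\ell+\log R)$ layers and each of its states lies in one layer. Delete unreachable states, and let spare actions duplicate existing ones. Every payoff has size at most $B=4R^2/b=128mR^3$.

Set $\gamma=1-1/L$. A step in layer $i$ with payoff $v$ receives the reward $\gamma^{L-i}(1+v/B)/2\in[0,1]$. The discounted return of a pass is then a constant plus $\gamma^L/(2B)\ge1/(8B)$ times its total payoff.

After each pass, a corridor of $L'=\lceil L\ln(2L/\epsilon)\rceil$ steps without reward leads back to the start. All later passes together contribute between $0$ and $\epsilon/2$ to any value at the start. By (5), the two values of $Q^*$ at the start of a calm pass differ, in favor of the better branch, by at least
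$$\frac{p}{8B\cdot128m^2}-\frac\epsilon2\ge\frac{3\epsilon}2.$$
A wrong answer in a calm pass is therefore an action mistake.

**Reachability.** Whatever the signs, each state can be reached from the start, within one pass and corridor, with probability at least $p/(8m^2)$. Indeed, entering a branch costs a factor $p$, and drawing a given clause and coin costs at most $m^{-2}$. Reaching a given state of (7) costs at most $1/2$, since every state of one level can lead to either state of the next with that probability. A given toss outcome costs at most $1/4$.

Take $H=(16m^2+2)(L+L')$, which satisfies (1). From any state, $H$ steps allow $16m^2$ complete attempts. Hence $p(M)\ge1-e^{-2p}\ge p$ for every $M$ in the support.

**Many passes are calm.** The process $\sum_iu_i^2$ is a nonnegative submartingale that starts at zero. By (6), each toss raises its mean by at most $b^2$. In $N$ passes the expected number of tosses is at most $Np(\ell+1)$. Take
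$$N=\Big\lfloor\frac{\kappa^2}{20\,b^2p(\ell+1)}\Big\rfloor\ge\frac{R^2}{p\,m^{O(1)}}\ge\frac{\epsilon^{-(2+\omega)/3}}{m^{O(1)}}.$$
By Doob's inequality, the first $N$ passes are all calm with probability at least $19/20$.

**The reduction.** For fixed $K$ and large $m$ we have $SAH\le m^{O(1)}$. The exponents hidden here and in the bound on $N$ are absolute constants. Since $\epsilon^\nu=\Theta(m^{-K\nu})$, a large enough $K$ makes the agent's mistake bound smaller than $N/2$.

Draw the signs, simulate the agent for $N$ passes, and output its majority answer. This is correct with probability at least $3/4-1/20=0.7$. The posterior of each sign is an explicit function of its coin's counts, so the oracle can be simulated in polynomial time with negligible error. The whole simulation takes time polynomial in $m$, which places 3-SAT in BPP. ∎

## 7 Concluding Remarks

An efficient agent can be near Bayes-optimal under any prior that it can simulate, without assumptions on planning or on posterior concentration. In communicating environments it can do so after about $\epsilon^{-2/3}$ exploratory steps, long before it could estimate the model to accuracy $\epsilon$. As states become harder to reach, the exponent rises from $2/3$ to $1$, and Theorem 3 shows that this rise is necessary.

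Our optimality claim concerns the exponents of $\epsilon$ and $p$. The polynomial factor in Theorem 1 is large, and the nested simulation in **Test** is expensive, so we make no claim that **PREP** is practical. The best dependence on $S$, $A$ and $H$ remains open.

## References

- Araya-López, Thomas & Buffet (2012). Near-optimal BRL using optimistic local transitions. *ICML*.
- Asmuth, Li, Littman, Nouri & Wingate (2009). A Bayesian sampling approach to exploration in reinforcement learning. *UAI*.
- Asmuth & Littman (2011). Learning is planning: near Bayes-optimal reinforcement learning via Monte-Carlo tree search. *UAI*; arXiv:1202.3699.
- Bai, Hsu, Lee & Ngo (2010). Monte Carlo value iteration for continuous-state POMDPs. *WAFR*.
- Ben-Tal & Nemirovski (2001). On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*.
- Frazier, Powell & Dayanik (2008). A knowledge-gradient policy for sequential information collection. *SIAM Journal on Control and Optimization*.
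- Hundrieser, Kong & Schmidt-Hieber (2026). Hyper input convex neural networks for shape constrained learning and optimal transport. Preprint.
- Jin, Krishnamurthy, Simchowitz & Yu (2020). Reward-free exploration for reinforcement learning. *ICML*; arXiv:2002.02794.
- Kakade & Langford (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Kearns, Mansour & Ng (1999). Approximate planning in large POMDPs via reusable trajectories. *NIPS*.
- Kearns & Singh (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning*.
- Kolter & Ng (2009). Near-Bayesian exploration in polynomial time. *ICML*.
- Lattimore & Hutter (2012). PAC bounds for discounted MDPs. *ALT*.
- Lee, Choudhury, Hou & Srinivasa (2018). Bayes-CPACE. arXiv:1810.03048.
- Li, Wei, Chi, Gu & Chen (2020). Breaking the sample size barrier in model-based reinforcement learning with a generative model. *NeurIPS*; arXiv:2005.12900.
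- Ma & Lee (2026). EUBRL: Epistemic uncertainty directed Bayesian reinforcement learning. *ICLR*; arXiv:2512.15405.
- Pineau, Gordon & Thrun (2003). Point-based value iteration. *IJCAI*.
- Poupart, Vlassis, Hoey & Regan (2006). An analytic solution to discrete Bayesian reinforcement learning. *ICML*.
- Raiffa & Schlaifer (1961). *Applied Statistical Decision Theory*.
- Sorg, Singh & Lewis (2010). Variance-based rewards for approximate Bayesian reinforcement learning. *UAI*.
- Tarbouriech, Pirotta, Valko & Lazaric (2021). A provably efficient sample collection strategy for reinforcement learning. *NeurIPS*; arXiv:2007.06437.
- Yarotsky (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks*.
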